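# SHARP WIDTH LAWS FOR LEARNING FROM RANDOM POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how many max neurons PointNet needs to learn the center-of-mass of a *random* point cloud. For $n$ independent points and $m\sim cn$ max neurons we find the exact asymptotics of the smallest mean-squared error, explicitly so for the uniform distribution on a ball. We then prove a sharp threshold at $m=\frac{6}{\pi^2}n\ln n$. Above it, PointNet can compute any function of the cloud to any precision with high probability. Below it, PointNet cannot do this even for center-of-mass. With $r$ successive pooling layers, the logarithm becomes an $r$-fold iterated logarithm and the constant is unchanged. Our method also proves, with the sharp constant, a conjecture of McMorrow, Karamchandani and Jaggi on cascaded group testing.

## 1 INTRODUCTION

*PointNet* (Qi et al., 2017) summarizes a point cloud by the maxima of $m$ learned features. The paper *Limitations for Learning from Point Clouds* (LLPC; see also Bueno & Hylton, 2021) shows that such a network has worst-case error at least $\frac{n-2}{2n}\mathrm{Diam}(\Omega)$ for the center-of-mass of $n$-point clouds in $\Omega$, however large $m$ is. The bad clouds are tightly clustered, whereas the experiment in that paper trains with the $L^2$ loss on independent points from a disk. How well can PointNet do on the task it was trained for?

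The answer depends on the width $m$. For $n$ independent points from a distribution without atoms, our three main results are roughly the following.

1) If $m\sim cn$, the smallest mean-squared error is $(R(c)+o(1))/n$, where $R(c)$ is the value of a variational problem and $R(c)e^{\pi^2c/6}$ has an explicit limit (Theorem 3.4). We solve this problem for balls and also find the least possible fraction of ignored points (Theorem 5.1). When $m=n$ is large, at best about 21.8% of the points are ignored.

2) Width $\frac6{\pi^2}n\ln n+O(n\ln\ln n)$ is necessary and sufficient to compute center-of-mass to arbitrary precision with high probability. The same width suffices for every other function (Theorem 4.1).

3) With $r$ successive global max-pooling layers, the threshold for the total width is $(\frac6{\pi^2}+o(1))\,n\ln^{(r)}n$, where $\ln^{(r)}$ is the $r$-fold iterated logarithm (Theorem 4.1).

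Qi et al. (2017) observed that at most $m$ points affect the output, and Wagstaff et al. (2019) proved worst-case lower bounds on width that are linear in $n$. The closest work is on *cascaded group testing*, where a test is an ordered list that reports its first defective item. Finding $n$ defectives without error takes $\Omega(n^2)$ non-adaptive tests in a large population (Mirza et al., 2024; compare Dushnik, 1950). Allowing small error, McMorrow et al. (2026) show that about $n\ln n$ tests suffice, and that $O(n\ln^{(r)}n)$ suffice in $r$ stages. Their lower bound for unrestricted tests is $n$. They conjecture that order $n\ln n$ is necessary non-adaptively, and they ask for the optimal cost of partial recovery. Corollary 5.2 settles both questions.

Our lower bounds start from the combination of the Harris and Jensen inequalities that Aldridge (2019) used for ordinary group testing. We also discard points of high degree, as Coja-Oghlan et al. (2020) do. To this we add a variance bound valid for arbitrary features, and a reduction, lossless in the limit, to a bin-packing problem. The features that attain the threshold come from the SuperMinHash sketch of Ertl (2017), which was designed for similarity estimation.

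## 2 PRELIMINARIES

### 2.1 PointNet on Random Clouds

Throughout, $\Omega\subseteq\mathbb R^d$ is compact, $\mu$ is a Borel probability measure on $\Omega$ without atoms, and $A_n=\{X_1,\dots,X_n\}$ is an independent sample from $\mu$. We write $\mathrm{Cent}(A)=\frac1{|A|}\sum_{a\in A}a$ and $\zeta=\pi^2/6$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

A PointNet with $r$ pooling layers has the form
$$M_i=\max_{a\in A}\varphi_i(a,M_1,\dots,M_{i-1})\in\mathbb R^{m_i},\qquad F(A)=\rho(M_1,\dots,M_r),$$
with component-wise maxima. Its *width* is $m=\sum m_i$, and $r=1$ unless we say otherwise. The maps $\varphi_i$ and $\rho$ are neural networks of unrestricted size with a continuous non-polynomial activation. If they are merely Borel and bounded on bounded sets, we call $F$ a *Borel PointNet*. The lemmas of this section are proved in the appendix.

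**Lemma 2.1.** *For fixed $n$ and any Borel PointNet $F$, there are PointNets $F_k$ with the same layer widths such that $F_k(A_n)\to F(A_n)$ in $L^2$.*

Hence either class may be used to define the optimal risk at width $m$,
$$\mathcal R(n,m)=\inf_F\ \mathbb E\|F(A_n)-\mathrm{Cent}(A_n)\|^2 .$$

### 2.2 Rankings and Hidden Points

A *ranking* is a Borel strict total order $\prec$ on $\Omega$. A feature $f$ gives a ranking in which larger values come first and ties are broken lexicographically.

If $\eta$ is a finite measure without atoms, then $y\mapsto\eta\{x:x\prec y\}$ pushes $\eta$ forward to Lebesgue measure on $[0,\eta(\Omega)]$. Indeed, when $\eta(\Omega)=1$, its $k$-th moment is the probability $1/(k+1)$ that a given one of $k+1$ independent points comes last.

Given rankings $\prec_1,\dots,\prec_m$, a point of a cloud $A$ is *critical* if it is the first point of $A$ in some ranking, and *hidden* otherwise. We write $\mathrm{Hid}(A)$ for the set of hidden points. A PointNet's output depends only on the critical points, and a hidden point stays hidden when the cloud grows.

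**Lemma 2.2.** *Given the indices and positions of the critical points of $A_n$, the hidden points are an independent sample from a measure without atoms. Moreover,*
$$\inf_{\prec_1,\dots,\prec_m}\mathbb E\min_{y\in\mathrm{conv}\,\Omega}\sum_{a\in \mathrm{Hid}(A_n)}\|a-y\|^2\ \le\ n^2\mathcal R(n,m)\ \le\ \mathbb E\sum_{a\in \mathrm{Hid}(A_n)}\|a-y_0\|^2,$$
*where on the right $y_0$ is any point and the rankings come from any $m$ bounded injective Borel features.*

### 2.3 Random Features

It is convenient to let each point draw its own feature values. Let $(X,V)$ be a random pair with $X\sim\mu$ and a *mark* $V\in[0,\infty]^m$. Among $n$ independent copies, say that point $i$ *loses* if for every $j$ there is an $i'\ne i$ with $V_{i'j}\le V_{ij}$.

The following *cell construction* turns marks into features. Partition $\Omega$ into $N$ Borel cells of small diameter, and hence of small mass. Give each cell $Q$ an independent mark with the law of $V$ given $X\in Q$, choosing arbitrarily for null cells. For each $j$, sort the cells by increasing $j$-th coordinate, breaking ties by index. On the $k$-th cell of this list put $f_j(x)=N+1-k+\iota(x)/2$, where $\iota:\Omega\to[0,1]$ is a fixed Borel injection. These features are bounded, injective and at least 1.

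**Lemma 2.3.** *For continuous $g\geq0$ and $\epsilon>0$, some outcome of the cell construction satisfies*
$$\mathbb E\sum_{a\in\mathrm{Hid}(A_n)}g(a)\le n\,\mathbb E\big[g(X_1)\mathbf 1\{1\text{ loses}\}\big]+\epsilon .$$

### 2.4 Allocations

Suppose that the number of points preceding $x$ in a ranking is Poisson with mean $t$. Then $x$ fails to come first with probability $e^{-w(t)}$, where
$$w(t)=-\ln(1-e^{-t}),\qquad \int_\ell^\infty w(t)\,dt=\sum_{k\ge1}\frac{e^{-k\ell}}{k^2}=\mathrm{Li}_2(e^{-\ell}).$$
The function $w$ is a decreasing involution of $(0,\infty)$ with integral $\zeta$. It carries the measure $c\,dt$ to the density $\nu_c(v)=c/(e^v-1)$.

A *$c$-allocation* is a random pair $(X,\Xi)$, where $X\sim\mu$ and $\Xi$ is a finite multiset of *ranks* in $(0,\infty)$ with $\mathbb E\,\#(\Xi\cap I)\le c|I|$ for every interval $I$. Its *score* is $S=\sum_{t\in\Xi}w(t)$, so $\mathbb ES\le\zeta c$. For bounded Borel $g\ge0$ define
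$$\Phi_c(g)=\inf\big\{\mathbb E[g(X)e^{-S}]:(X,\Xi)\text{ is a }c\text{-allocation}\big\}.$$
Mixing allocations shows that $\Phi_c(g)$ is convex in $c$, and hence continuous for $c>0$.

We will build allocations from the classical fact that decreasing densities admit perfect bin packings (see Coffman & Lueker, 1991).

**Lemma 2.4** (Packing Lemma). *Let $\nu\ge0$ be nonincreasing on $(0,s)$. Let $S$ be a random variable with values in $\{0\}\cup[s,\infty)$ and $\mathbb ES=\int_0^sv\,\nu(v)\,dv\in(0,\infty)$. Then $S$ can be coupled with a random finite multiset whose intensity is $\nu(v)\,dv$ and whose sum is $S$.*

## 3 MAIN RESULTS

### 3.1 The Hidden-Mass Theorem

We use three facts about a Poisson process $\Pi$ with finite intensity $\eta$ (Last & Penrose, 2017).

- **Harris:** increasing events are positively correlated.
- **Mecke:** $\mathbb E\sum_{x\in\Pi}u(x,\Pi)=\int\mathbb E\,u(x,\Pi+\delta_x)\,d\eta(x)$ for $u\ge0$.
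- **Poincaré:** $\mathrm{Var}\,W\le\mathbb E\int(W(\Pi+\delta_x)-W(\Pi))^2d\eta(x)$ for square-integrable $W$.

**Theorem 3.1** (Hidden-Mass Theorem). *Let $n\ge27$, $m\le n\ln n$ and $\lambda=n-n^{2/3}$. For any $m$ rankings there are a set $\Omega'$ with $\mu(\Omega')\ge1-3/\ln n$ and an $(m/\lambda)$-allocation with the following property. For Borel $g:\Omega\to[0,1]$ put $\Lambda_g=\lambda\,\mathbb E[g(X)\mathbf 1_{\Omega'}(X)e^{-S}]$. Then for $0<\delta<1$,*
$$\mathbb P\Big(\sum_{a\in\mathrm{Hid}(A_n)}g(a)<(1-\delta)\Lambda_g\Big)\le\frac{4\ln^6n}{\delta^2\Lambda_g}+\frac{\ln n}{n}+n^{-1/3}.$$

*Proof.* Let $\Pi$ be a Poisson process of intensity $\eta=\lambda\mu$, formed from an initial segment of $X_1,X_2,\dots$. By Chebyshev's inequality, $\Pi\subseteq A_n$ except with probability at most $n^{-1/3}$. Put $L=2\ln n$ and $K=\ln^3n$, and define
$$T_j=\{y:\eta\{x:x\prec_jy\}\le L\},\qquad J(y)=\{j:y\in T_j\},\qquad\Omega'=\{y:|J(y)|\le K\}.$$
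Each $T_j$ is an initial segment of $\prec_j$ with $\eta(T_j)=L$. Markov's inequality gives $\mu(\Omega\setminus\Omega')\le mL/(\lambda K)\le3/\ln n$. Also, $\Pi$ meets every $T_j$ except with probability at most $me^{-L}\le(\ln n)/n$.

For $y\in\Omega'$ let $B_j(y)=\{x\in\Omega':x\prec_jy\}$ and $t_j(y)=\eta(B_j(y))$. Call $y\in\Omega'$ *covered* if $\Pi$ meets $B_j(y)$ for every $j\in J(y)$. Let $W$ be the sum of $g(y)$ over the distinct covered points $y$ of $\Pi$. If $\Pi\subseteq A_n$ and $\Pi$ meets every $T_j$, then all these points are hidden, because for $j\notin J(y)$ every point of $T_j$ precedes $y$. So it suffices to bound the lower tail of $W$.

(Mean): Give $X\in\Omega'$ the ranks $t_j(X)$ for $j\in J(X)$, and give no ranks to $X\notin\Omega'$. By Section 2.2 applied to $\eta|_{\Omega'}$, each $j$ contributes intensity at most $dt/\lambda$. This is therefore an $(m/\lambda)$-allocation. By Harris' inequality,
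$$\mathbb P(y\text{ is covered})\ge\prod_{j\in J(y)}\big(1-e^{-t_j(y)}\big),$$
and the right side is the value of $e^{-S}$ at $X=y$. The Mecke formula now gives $\mathbb EW\ge\Lambda_g$.

(Variance): Adding a point never decreases $W$, and adding $x\notin\Omega'$ changes nothing. Suppose that adding $x\in\Omega'$ newly covers a point $y$ of $\Pi$. Then for some $j\in J(y)$, the point $y$ was $\prec_j$-first in $\Pi\cap\Omega'$ and $x\prec_jy$. This forces $j\in J(x)$, and $j$ determines $y$. Counting also the term for $x$ itself,
$$0\le W(\Pi+\delta_x)-W(\Pi)\le K+1 .$$
In the other direction, a deletion removes the term for $y$ only if the deleted point is $y$, or is the only point of $\Pi$ in some $B_j(y)$ with $j\in J(y)$. There are at most $K+1$ such points. By Poincaré and Mecke,
$$\mathrm{Var}\,W\le(K+1)\,\mathbb E\sum_{x\in\Pi}\big(W(\Pi)-W(\Pi-\delta_x)\big)\le(K+1)^2\,\mathbb EW .$$
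Chebyshev's inequality finishes the proof. $\square$

For a Borel set $G$, Jensen's inequality on $G'=G\cap\Omega'$ gives
$$\Lambda_{\mathbf 1_G}\ge\lambda\mu(G')\exp\Big(-\frac{\zeta m}{\lambda\mu(G')}\Big).\tag{1}$$

**Corollary 3.2.** *There is an absolute constant $c_0>0$ with the following property. If $\zeta m/n\le\ln n-7\ln\ln n$, then $|\mathrm{Hid}(A_n)|\ge c_0ne^{-\zeta m/n}$ w.h.p., uniformly in $\mu$, $m$ and the rankings.*

*Proof.* We have $\lambda\mu(\Omega')=n(1-O(1/\ln n))$, so (1) gives $\Lambda_1\ge2c_0ne^{-\zeta m/n}\ge2c_0\ln^7n$ for a suitable $c_0$. Take $\delta=1/2$. $\square$

### 3.2 Proportional Width

When the width is proportional to $n$, Theorem 3.1 is asymptotically exact.

**Theorem 3.3.** *Let $m/n\to c\in(0,\infty)$ and let $g\ge0$ be continuous.*

*(a) For any rankings and any $\epsilon>0$, w.h.p. $\frac1n\sum_{a\in\mathrm{Hid}(A_n)}g(a)\ge\Phi_c(g)-\epsilon$.*

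*(b) There are bounded injective Borel features with $\frac1n\mathbb E\sum_{a\in\mathrm{Hid}(A_n)}g(a)\le\Phi_c(g)+o(1)$.*

*Proof.* (a) Rescale so that $g\le1$, and assume $\Phi_c(g)>0$, since otherwise there is nothing to prove. Then $\Lambda_g/\lambda\ge\Phi_{m/\lambda}(g)-3/\ln n\to\Phi_c(g)$, and Theorem 3.1 applies.

(b) Fix a $c$-allocation and put $\tau(t)=\mathbb E\,\#(\Xi\cap(0,t])\le ct$. Send each rank in $\Xi$ to an independent uniformly random neuron. Let $V_j$ be the smallest rank sent to neuron $j$, or $\infty$ if there is none.

Condition on the first point and its ranks $t_1,\dots,t_k$. With probability tending to 1 they go to distinct neurons, which we may label $1,\dots,k$. For $I\subseteq\{1,\dots,k\}$, let $q_I$ be the probability that the second point has $V_i\le t_i$ for some $i\in I$. By dominated convergence,
$$mq_I=m\,\mathbb E\Big[1-\prod_{t\in\Xi}\Big(1-\frac{\#\{i\in I:t\le t_i\}}m\Big)\Big]\longrightarrow\sum_{i\in I}\tau(t_i).$$
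By inclusion-exclusion, the first point loses with conditional probability
$$\sum_I(-1)^{|I|}(1-q_I)^{n-1}\longrightarrow\prod_{i=1}^k\big(1-e^{-\tau(t_i)/c}\big)\le e^{-S}.$$
Now use dominated convergence and Lemma 2.3, and let the allocation approach the infimum. $\square$

**Theorem 3.4** (Center-of-Mass Law). *If $m/n\to c\in(0,\infty)$, then*
$$n\,\mathcal R(n,m)\longrightarrow R(c):=\inf_{y\in\mathrm{conv}\,\Omega}\Phi_c(\|\cdot-y\|^2).$$
*Let $\kappa=\inf_{y\in\mathrm{conv}\,\Omega}\exp\int\ln\|x-y\|^2\,d\mu(x)$. Then $R(c)\ge\kappa e^{-\pi^2c/6}$ for every $c$, and $R(c)e^{\pi^2c/6}\to\kappa$ as $c\to\infty$.*

*Proof.* The upper bound on the limit follows from Lemma 2.2 and Theorem 3.3(b). For the lower bound, note that $y\mapsto\frac1n\sum_{a\in\mathrm{Hid}(A_n)}\|a-y\|^2$ is $2\,\mathrm{Diam}(\Omega)$-Lipschitz on $\mathrm{conv}\,\Omega$. Applying Theorem 3.3(a) on a fine finite net shows that its minimum is w.h.p. at least $R(c)-\epsilon$. Lemma 2.2 then gives the limit.

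For $g=\|\cdot-y\|^2$, Jensen's inequality gives $\mathbb E[g(X)e^{-S}]\ge\exp(\int\ln g\,d\mu-\zeta c)$. Hence $R(c)\ge\kappa e^{-\zeta c}$.

Conversely, fix $y$ and $\delta>0$, and let $h=\ln\max(g,\delta)$. Put
$$S=h(X)-\int h\,d\mu+\int_0^cv\,\nu_c(v)\,dv .$$
The last integral is $\zeta c-o(1)$ and $\zeta>1$, so $S\ge c$ for large $c$. Apply Lemma 2.4 to $\nu_c$ on $(0,c)$ and map the resulting multiset by $w$. This gives a $c$-allocation with score $S$, so $\Phi_c(g)\le\exp(\int h\,d\mu-\zeta c+o(1))$. Let $c\to\infty$, then let $\delta\to0$, and take the infimum over $y$. $\square$

The same proof covers the average of any continuous $f:\Omega\to\mathbb R^k$, with $\|f(x)-y\|^2$ in place of $\|x-y\|^2$ and $y\in\mathrm{conv}\,f(\Omega)$. It thus gives the exact cost of imitating a DeepSets averaging layer by max neurons.

## 4 THE WIDTH THRESHOLD

We now ask when the error can be made arbitrarily small on most clouds.

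**Theorem 4.1** (Width Threshold). *Fix $r\ge1$ and let $m\sim\beta\cdot\frac6{\pi^2}n\ln^{(r)}n$ with $\beta>0$.*

*(a) If $\beta>1$, there is a sequence $\delta_n\to0$ such that, for every bounded Borel function $G$ of $n$-point clouds and every $\epsilon>0$, some PointNet $F$ of width $m$ with $r$ pooling layers satisfies $\mathbb P(\|F(A_n)-G(A_n)\|>\epsilon)\le\delta_n$.*

*(b) If $\beta<1$, there is a sequence $\delta_n\to0$ such that every Borel PointNet $F$ of width $m$ with $r$ pooling layers satisfies, for every $\epsilon>0$,*
$$\mathbb P(\|F(A_n)-\mathrm{Cent}(A_n)\|\le\epsilon)\le\delta_n+n\sup_x\mu\big(\overline B(x,n\epsilon)\big).$$

*For $r=1$, (a) holds whenever $\zeta m/n\ge\ln n+2\ln\ln n$, and (b) holds whenever $\zeta m/n\le\ln n-7\ln\ln n$.*

The last term in (b) vanishes as $\epsilon\to0$. If $\mu$ has bounded density, it is $o(1)$ for $\epsilon=o(n^{-1-1/d})$. For one pooling layer we can also give the size of the error below the threshold.

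**Theorem 4.2.** *If $m\sim\beta\cdot\frac6{\pi^2}n\ln n$ with $0<\beta<1$, then $\mathcal R(n,m)=n^{-1-\beta+o(1)}$.*

Independent random features behave like a coupon collector and need width $n\ln n$, because some points happen to be ranked poorly by every neuron. The remedy is to give all points the same list of ranks, in independent random orders.

**Lemma 4.3.** *Let $2\le n\le m$, and give at most $n$ points independent uniformly random permutations of $(1,\dots,m)$ as marks. The expected number of losers is at most $11\,m\,e^{-\zeta m/n}$.*

*Proof.* Adding points only creates losers, so assume there are $n$ points. Relabel the neurons so that $V_{1j}=j$. The entries of a random permutation are negatively associated, as is a union of independent negatively associated families. For such a family, decreasing events on disjoint sets of variables have joint probability at most the product of their probabilities (Joag-Dev & Proschan, 1983). Applying this to the events $\{\min_{i\ge2}V_{ij}\le j\}$ gives
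$$\mathbb P(1\text{ loses})\le\exp\Big(-\sum_{j=1}^m\phi(j/m)\Big)\le\exp\Big(-m\int_{1/m}^1\phi\Big),$$
where $\phi(u)=-\ln(1-(1-u)^{n-1})$ is decreasing. Expanding the logarithm,
$$\int_0^1\phi=\sum_{k\ge1}\frac1{k(k(n-1)+1)}\ge\frac\zeta n.$$
For $u\le1/m$ we have $1-(1-u)^{n-1}\ge(n-1)u/2\ge nu/4$. Therefore $m\int_0^{1/m}\phi\le1+\ln(4m/n)$, and $n\,\mathbb P(1\text{ loses})\le4e\,m\,e^{-\zeta m/n}$. $\square$

*Proof of Theorem 4.1(a).* Run the cell construction with $r$ independent blocks of permutation marks. Take the cells so small that the points of $A_n$ lie in distinct cells w.h.p. Put $A^{(0)}=A_n$, and let $A^{(i)}$ be the hidden part of $A^{(i-1)}$ for the rankings of block $i$.

We claim that blocks of total size at most $m$ give $A^{(r)}=\varnothing$ w.h.p., starting from any set of at most $n$ points in distinct cells. For $r=1$ this follows from Lemma 4.3, already at $m=\lceil n(\ln n+2\ln\ln n)/\zeta\rceil$.

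For $r\ge2$, choose $1<\beta'<\beta$ and $m_1=\lceil\beta'n\ln^{(r)}n/\zeta\rceil$. Lemma 4.3 gives $\mathbb E|A^{(1)}|\le11m_1(\ln^{(r-1)}n)^{-\beta'}$, so w.h.p. $|A^{(1)}|\le k:=\lceil n/\ln^{(r-1)}n\rceil$. By induction the other blocks need total size $O(k\ln^{(r-1)}k)=O(n)=o(m)$. This proves the claim.

Fix an outcome of the construction for which $A^{(r)}=\varnothing$ w.h.p. Let layer $i$ use the features of block $i$, set to zero at points that attained a maximum in an earlier layer. Since the features are injective, those points can be recognized from $M_1,\dots,M_{i-1}$. When $A^{(r)}=\varnothing$, the pooled vectors determine $A_n$ in a Borel way, so $\rho$ can output $G(A_n)$. Lemma 2.1 converts this Borel PointNet into a PointNet. $\square$

*Proof of Theorem 4.1(b).* Define $A^{(i)}$ as above, now using the rankings that layer $i$ of $F$ applies to the input $A_n$. By induction, $M_1,\dots,M_i$ are the same for all clouds between $A_n\setminus A^{(i)}$ and $A_n$. Condition on the points removed in each of the first $i$ steps. Then the next rankings are fixed and, by repeated use of Lemma 2.2, $A^{(i)}$ is an independent sample from a measure without atoms. So Corollary 3.2 can be applied at each step.

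Fix $\beta<\beta'<1$ and write $\ln^{(0)}n=n$. We claim that w.h.p.
$$|A^{(i)}|\ge n/(\ln^{(r-i)}n)^{\beta'}\qquad(1\le i\le r).$$
For $i=1$ this follows from Corollary 3.2. Suppose it holds for some $i<r$, and put $k=|A^{(i)}|$ and $u=\ln^{(r-i)}n$. Then $m/k=O(u^{\beta'}\ln u)=o(u)$ and $u\le\ln n\sim\ln k$. Corollary 3.2 gives $|A^{(i+1)}|\ge c_0ke^{-o(u)}\ge ne^{-\beta'u}$ w.h.p., which proves the claim.

In particular $A^{(r)}\ne\varnothing$ w.h.p. For $r=1$, Corollary 3.2 gives this whenever $\zeta m/n\le\ln n-7\ln\ln n$.

If $X_l\in A^{(r)}$, then $F(A_n)=F(A_n\setminus\{X_l\})$. An error of at most $\epsilon$ then places $X_l$ within $n\epsilon$ of $nF(A_n\setminus\{X_l\})-\sum_{i\ne l}X_i$. This point is independent of $X_l$, and a union bound over $l$ finishes the proof. $\square$

*Proof of Theorem 4.2.* Lemmas 2.2, 2.3 and 4.3 give the upper bound, in the form
$$\mathcal R(n,m)\le11\,\mathrm{Diam}(\Omega)^2\,m\,n^{-2}e^{-\zeta m/n}\qquad(2\le n\le m).\tag{2}$$
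For the lower bound, fix $0<\delta<1-\beta$ and choose $\epsilon$ so that all balls of radius $2\epsilon$ have mass at most $\delta$. Take a finite $\epsilon$-net $\{y_i\}$ of $\mathrm{conv}\,\Omega$. By Theorem 3.1 and (1), w.h.p. each set $\Omega\setminus B(y_i,2\epsilon)$ contains at least $n^{1-\beta/(1-\delta)-o(1)}$ hidden points. Thus every $y\in\mathrm{conv}\,\Omega$ is at distance at least $\epsilon$ from that many hidden points. Apply Lemma 2.2 and let $\delta\to0$. $\square$

## 5 EXAMPLES

### 5.1 Balls and the Number of Critical Points

For $\gamma\ge0$ and $c>0$, choose a root $\ell\in(0,1/c)$ of
$$c\,\mathrm{Li}_2(e^{-\ell})=(1-c\ell)\int_0^1\big(w(\ell)+\gamma\ln x\big)_+\,dx.\tag{3}$$
One exists because the right side runs from $\infty$ to $0$, while the left side is positive and bounded. Define
$$\theta_\gamma(c)=c\int_0^\ell(1-ct)^\gamma(1-e^{-t})\,dt+(1-c\ell)^{1+\gamma}\int_0^1\min\{x^\gamma,1-e^{-\ell}\}\,dx .$$

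**Theorem 5.1.** *For every $\mu$, the least limiting fraction of hidden points is $\Phi_c(1)=\theta_0(c)$. If $\mu$ is uniform on the unit ball of $\mathbb R^d$, then $R(c)=\theta_{2/d}(c)$ and $\kappa=e^{-2/d}$.*

In the optimal allocation each very good rank goes to a point of its own, and the other ranks are packed so as to level the remaining errors. For $\gamma=0$ this resembles the extremal couplings of Wang & Wang (2011).

*Proof.* We show that $\theta_\gamma(c)$ is the minimum of $\mathbb E[U^\gamma e^{-S}]$ over $c$-allocations $(U,\Xi)$ with $U$ uniform on $[0,1]$. Put $s=w(\ell)$ and $u_*=1-c\ell$, and define
$$S^*=\begin{cases}w((1-U)/c),&U>u_*,\\ (s+\gamma\ln(U/u_*))_+,&U\le u_*.\end{cases}$$
Direct integration gives $\mathbb E[U^\gamma e^{-S^*}]=\theta_\gamma(c)$.

($S^*$ is a score): If $U>u_*$, assign the single rank $(1-U)/c$. This uses the ranks in $(0,\ell)$. The $w$-values of the remaining ranks have density $\nu_c$ on $(0,s)$, and (3) says that
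$$\mathbb E[S^*;U\le u_*]=\int_0^sv\,\nu_c(v)\,dv.\tag{4}$$
If $\gamma=0$, Lemma 2.4 now applies directly.

If $\gamma>0$, then on $(0,s)$ the variable $S^*$ has the increasing density $\sigma(v)=(u_*/\gamma)e^{(v-s)/\gamma}$. By (4), $\sigma$ crosses $\nu_c$ at some $s_0\in(0,s)$. When $S^*=v\in(0,s)$, assign the single rank $w(v)$ with probability $\min\{1,\nu_c(v)/\sigma(v)\}$. The positive scores left unfilled are at least $s_0$. The unused $w$-values have the nonincreasing density $\nu_c-\sigma$ on $(0,s_0)$. The two first moments agree by (4), so Lemma 2.4 fills the rest.

In both cases $\gamma\nu_c(s)\le u_*$. For $\gamma>0$ this is because the crossing occurs before $s$.

($S^*$ is optimal): Define
$$D(v)=\begin{cases}u_*^\gamma e^{v-s},&v\le s,\\(1-cw(v))^\gamma,&v\ge s,\end{cases}\qquad\psi(v)=\int_0^ve^{-x}D(x)\,dx.$$
The function $\psi$ is linear on $[0,s]$. For $v>s$,
$$(\ln\psi')'(v)=\frac{\gamma\nu_c(v)}{1-cw(v)}-1\le\frac{\gamma\nu_c(s)}{u_*}-1\le0 .$$
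So $\psi$ is concave, and hence subadditive. Every $c$-allocation therefore satisfies
$$\mathbb E\psi(S)\le c\int_0^\infty\psi(w(t))\,dt=\mathbb E\psi(S^*),$$
where the equality uses (4) and linearity on $[0,s]$.

The function $v\mapsto U^\gamma e^{-v}+\psi(v)$ has derivative $e^{-v}(D(v)-U^\gamma)$. Here $D$ is nondecreasing, with $D(S^*)=U^\gamma$ if $S^*>0$ and $D(0)\ge U^\gamma$ otherwise. So the function is minimized over $v\ge0$ at $S^*$, and
$$\mathbb E[U^\gamma e^{-S}]\ge\mathbb E[U^\gamma e^{-S^*}]+\mathbb E\psi(S^*)-\mathbb E\psi(S)\ge\theta_\gamma(c).$$

The case $\gamma=0$ is the first assertion. For the ball, $\|X\|^2=U^{2/d}$ with $U=\|X\|^d$ uniform. For any center $y$ we have $\mathbb P(\|X-y\|\le t)\le t^d$, so the probability integral transform of $\|X-y\|$ is a uniform $U$ with $U^{2/d}\le\|X-y\|^2$. Thus $y=0$ is optimal for both $R(c)$ and $\kappa$, and $\ln\kappa=\mathbb E\ln U^{2/d}=-2/d$. $\square$

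At $c=1$, solving (3) gives $\theta_0(1)\approx0.218$ and $\theta_1(1)\approx0.077$. The center-of-mass of $n$ points in the unit disk has variance $1/(2n)$, so the best PointNet of width $n$ leaves about 15.4% of it unexplained.

The experiment in LLPC has $n=10$ and $m=500$, where the worst-case error is at least $0.8$. By (2), the optimal mean-squared error at that width is below $10^{-33}$, provided $\varphi$ and $\rho$ may be as large as we like.

### 5.2 Cascaded Group Testing

Let $A$ be a uniformly random $n$-subset of $N$ items, with $n\to\infty$. Each of $m$ non-adaptive tests is an ordered list and reports its first member of $A$.

**Corollary 5.2.** *(a) Suppose $n\ln n=o(N)$ and $m\sim\beta\cdot\frac6{\pi^2}n\ln n$. The best probability of recovering $A$ tends to 1 if $\beta>1$ and to 0 if $\beta<1$.*

*(b) Suppose $n=o(N)$ and $m\sim cn$. The best probability of returning a subset of $A$ of size at least $(1-\alpha)n$ tends to 1 if $\alpha>\theta_0(c)$ and to 0 if $\alpha<\theta_0(c)$.*

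Some condition on $N$ is needed, since $N$ tests always suffice.

*Proof.* Extending each list to a ranking of all items only adds information. Repeat the proof of Theorem 3.1 with $g=1$, with $\mu$ uniform on the items, and with $h=\lambda/N\to0$. Given its size, the support of $\Pi$ is uniform, so it can be coupled to lie in $A$ w.h.p. Now $L\le\eta(T_j)\le L+h$, so $\mu(\Omega')\to1$. The variance bound is unchanged, and
$$\mathbb EW=(1-e^{-h})\sum_{y\in\Omega'}\mathbb P(y\text{ is covered}).$$

For each $j$, the numbers $t_j(y)$ with $y\in\Omega'$ are distinct multiples of $h$. In bounding this sum, drop the at most $m=o(N)$ items for which some $t_j(y)=0$. Give each remaining item the ranks $t_j(y)-hU$ for $j\in J(y)$, with $U$ uniform on $(0,1)$. This is an $(m/\lambda)$-allocation, and the covering probability is at least $e^{-S}$. As in (1) and Theorem 3.3(a), w.h.p. the number of hidden items is at least $n^{1-\beta-o(1)}$ in case (a) with $\beta<1$, and at least $(\theta_0(c)-o(1))n$ in case (b).

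Next we show that hidden items cannot be guessed. We may take the decoder to be deterministic. Let $a(A)$ be the smallest item in its output that no test reported, if there is one. If $a(A)\in A$, then $A\setminus\{a(A)\}$ has the same test results as $A$ and so determines $A$. This event therefore has probability at most $\binom N{n-1}/\binom Nn\to0$. Both converses follow.

For achievability, give the items independent marks, sort each test by its coordinate, and return the reported items. Lemma 4.3 gives (a). For (b), the proof of Theorem 3.3(b) gives a design whose expected hidden fraction is at most $\theta_0(c)+o(1)$. Together with the lower bound above, this forces the fraction to converge to $\theta_0(c)$ in probability. $\square$

## 6 CONCLUSIONS AND FUTURE WORK

In the worst case, continuity prevents PointNet from learning center-of-mass at any width. On random clouds the obstruction is a budget: each max neuron can contribute only $\pi^2/(6n)$ to the average score. This budget determines the decay rate of the optimal error, the threshold for computing every function, and the gain from further pooling layers.

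Several questions remain. Is the optimal success probability at $\zeta m/n=\ln n+t$ asymptotically $\exp(-e^{-t})$? Our bounds leave a window of order $\ln\ln n$ in $t$. Our optimal features are also very irregular, and we have not bounded the size of the networks that realize them. How much is lost under a Lipschitz constraint, and does gradient descent find features that beat the coupon collector?

## A APPENDIX

*Proof of Lemma 2.1.* Networks are uniformly dense in the continuous functions on any compact set (Leshno et al., 1993). Combined with Lusin's theorem, this shows that a bounded Borel map on a compact set is an almost-everywhere limit of uniformly bounded networks, for any given finite measure.

First replace $\rho$, using the law of $(M_1,\dots,M_r)$. Then replace $\varphi_r,\dots,\varphi_1$ in that order. Once $\rho$ and the layers after $i$ are continuous, the output is a continuous function of $(X_1,\dots,X_n,M_1,\dots,M_i)$. Approximate $\varphi_i$ with respect to the law of $(X_l,M_1,\dots,M_{i-1})$, which does not depend on $l$. The new values of $M_i$ converge boundedly and almost surely, and so does the output. Each replacement can therefore be made with arbitrarily small $L^2$ error. $\square$

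*Proof of Lemma 2.2.* For a finite set $C$, let $Z(C)$ be the set of points that are preceded in every ranking by some point of $C$. The critical points of $A_n$ are exactly $C=\{X_i:i\in I\}$ if and only if $\mathrm{Hid}(C)=\varnothing$ and $X_i\in Z(C)$ for all $i\notin I$. Given $C$ this is a product condition, so the hidden points are independent with law $\mu(\cdot\mid Z(C))$.

Let $\bar z\in\mathrm{conv}\,\Omega$ be the mean of this law. The best predictor of $\mathrm{Cent}(A_n)$ from $C$ is $\frac1n(\sum_{a\in C}a+(n-|C|)\bar z)$, and its risk is $n^{-2}\,\mathbb E\sum_{a\in\mathrm{Hid}(A_n)}\|a-\bar z\|^2$. Since a PointNet's output is a function of $C$, the lower bound follows.

Injective Borel features have Borel inverses, so for them this predictor is a Borel PointNet. Replacing the conditional mean $\bar z$ by a fixed $y_0$ can only increase the expected sum, which gives the upper bound. $\square$

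*Proof of Lemma 2.3.* Take cells of mass at most $\delta$ on which $g$ varies by at most $\delta$. The points lie in distinct cells except with probability at most $n^2\delta$. On that event, their cells and marks have the same joint law as for independent copies of $(X,V)$, and every hidden point loses. Averaged over the construction, the left side of the claimed inequality is thus at most
$$n\,\mathbb E[g(X_1)\mathbf 1\{1\text{ loses}\}]+n\delta+n^3\delta\sup g.$$
Take $\delta$ small and choose an outcome that is no worse than the average. $\square$

*Proof of Lemma 2.4.* Condition on $S=b$ and replace $\nu$ by $b\nu/\mathbb ES$. If $b=0$, use the empty multiset. It remains to treat a constant $b\ge s$ with $\int v\,\nu(v)\,dv=b$.

Let $b_k=2^{-k}b$, and let $p_0$ be $\nu$ extended by zero. Define
$$p_{k+1}(v)=p_k(v)-p_k(b_k-v)\quad\text{for }0<v<b_{k+1},$$
and $p_{k+1}=0$ elsewhere. By induction each $p_k$ is nonnegative and nonincreasing. Almost everywhere, $p_k-p_{k+1}$ is symmetric about $b_k/2$ and equals $p_k$ on $(b_k/2,b_k)$. These differences sum to $\nu$.

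Give the pairs $(k,v)$ with $k\ge0$ and $b_k/2<v<b_k$ the measure $2^{-k}p_k(v)\,dv$. To each pair associate the multiset with $2^k$ copies of $v$ and $2^k$ copies of $b_k-v$. Its sum is $b$, and its intensity is $\sum_k(p_k-p_{k+1})=\nu$. Finally, the total mass of the measure on pairs is $b^{-1}\int v\,\nu(v)\,dv=1$, so it is a probability measure. $\square$
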